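# Robust Decentralised Low-Frequency Stability Conditions for AC Grids: An Exact Characterisation for Regular Meshed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In AC grids without a stiff voltage source, decentralised stability conditions for detailed lossy models can fail near zero frequency, leaving a centralised check. We determine when this check can be replaced by a decentralised test that tolerates small, rotation-invariant errors in each local model. A *Markov representation* is introduced: a change of variables on each line that makes every bus contractive at low frequency and a positive stochastic matrix at zero frequency. Any grid with such a representation robustly passes a local $\ell^p$ small-gain test whose exponent diverges as the frequency tends to zero. Conversely, if a meshed grid that is regular at steady state robustly passes any decentralised test, of any form, then it has a Markov representation. On regular meshed grids, fixed line-wise quadratic multipliers never give a robust test near the origin. The results allow lossy dynamic lines, full-order devices and unstable subsystems. We also exhibit a lossless grid whose replicas are all stable, although arbitrarily small resistive loads destabilise some of them.

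## I. Introduction

A grid code should allow each bus to establish its compliance from local information. Hallinan and Lestas [1], [2] developed such conditions for detailed AC grid models, using quadratic constraints in the frequency domain. One range remained open. Without a stiff voltage source, their conditions were infeasible near the origin, and the low-frequency analysis in [2] relies on a dense matrix related to the reduced power-flow Jacobian. It was not known whether better multipliers, or another kind of local test, could remove this centralised step.

Other local results reach zero frequency by exploiting special structure. They fix the voltage magnitudes [3], [4], or use lossless lines or a common $R/X$ ratio [5]–[7]. Loop shaping [8] and semidefinite programming [9] enlarge the set of available multipliers, but the resulting conditions remain quadratic and sufficient.

This paper gives a necessary and sufficient condition. We allow arbitrary specifications on the lines and an arbitrary local check at each bus. We ask only that the check be sound, and that it tolerate small errors in the local model while the specifications stay fixed. There are three main results.

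1. Every grid with a Markov representation passes such a test at low frequency (Theorem 1). The test is a weighted $\ell^p$ small-gain condition, with $p$ proportional to $\omega^{-2}$ on the imaginary axis.
2. For regular meshed grids, this family of tests is complete: a robust decentralised low-frequency test exists if and only if a Markov representation exists (Theorem 2).
3. On the same class of grids, fixed line-wise quadratic multipliers fail near the origin for every positive error tolerance (Theorem 3).

The obstruction behind the second result is a negative synchronising coefficient between remote areas. Energy arguments permit such coefficients. We show that small losses, accumulated over a large network, can turn one into an unstable pole.

Several ingredients have precedents. A maximum principle for lossy networks with fixed voltages is used in [4], and Gershgorin's theorem is proposed for the angle dynamics in [2]. Long-wave instability of directed consensus is studied in [10]. The use of graph covers to limit local algorithms is due to Angluin [11]. Our matched waves adapt the non-backtracking variables used with tree Green functions in, for example, [12]. Invariant cones are a standard description of robust matrix products [13], and our construction of unstable networks uses the theorem of Bordenave and Collins [14].

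Section II gives the background and Section III the model. Sufficiency and necessity are treated in Sections IV and V, and combined with higher-frequency conditions in Section VI. Section VII contains two case studies, and Section VIII concludes.

## II. Mathematical Background

### A. Notation and Definitions

We write $\jmath=\sqrt{-1}$ and let $\mathbf 1$ be a vector of ones. A matrix is *positive* if all its entries are positive. A *sector* is the set of non-negative combinations of two linearly independent vectors in $\mathbb R^2$. Define
$$\mathbb D(\omega)=\{s:\Re s\ge0,\ |s|\le\omega\},\qquad h(s)=\Re s+|s|^2 .$$
The letter $C$ denotes a constant that may change from line to line.

### B. Graph Covers

Graphs are simple, and $i\sim j$ denotes adjacency. A finite connected graph is *meshed* if every degree is at least two and some degree is at least three. The directed edge $(j,k)$ *follows* $(i,j)$ if $k\ne i$. A walk is *non-backtracking* if each edge follows the previous one. In a meshed graph, such a walk leads from any directed edge to any other [15].

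An *$n$-fold cover* replaces each vertex by a fibre of $n$ copies, and each edge by a perfect matching between the two fibres. The universal covering tree is denoted $\mathcal T$. A block matrix $A$ supported on the vertices and edges lifts to any cover by copying its blocks. Its lift to $\mathcal T$ is $A_{\mathcal T}$.

**Lemma 1 ([14]).** Let $A$ be real, with $A_{\mathcal T}$ boundedly invertible on $\ell^2$. For large $n$ there are $n$-fold covers, with lifts $A_n$, such that:

- the restriction of $A_n$ to vectors summing to zero on each fibre has an inverse bounded uniformly in $n$;
- for every $R$, the fraction of vertices whose ball of radius $R$ is a tree tends to one.

Uniformly random covers have both properties with high probability. The first follows from the convergence of their new spectrum to the spectrum on $\mathcal T$ [14], applied to $\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. The second holds because the expected number of cycles of any given length is bounded.

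## III. Grid Model

### A. Extended Subsystems

We use the power model of [2] on a finite connected graph with at least two buses. Let $x_i=(\delta_i,u_i)$ contain the angle deviation and relative voltage deviation at bus $i$. The power injections are $N_{PQ}(s)x$, where $N_{PQ}$ is stable and sparse, and the bus dynamics are $x_i=-G_i(s)(N_{PQ}(s)x)_i$. Shunts are included in $G_i$.

Clearing the denominator in a stable left coprime factorisation of $G_i$ gives
$$A_i(s)x:=A_{ii}(s)x_i+\sum_{j\sim i}A_{ij}(s)x_j=0. \tag{1}$$
We call $A_i$ the *row* of bus $i$. It describes the bus together with its lines, and acts on the *local vector* $(x_i,(x_j)_{j\sim i})$. The closed-loop poles with $\Re s\ge0$ are the zeros of $\det A(s)$, whether or not the $G_i$ are stable.

With no angle reference, the rigid rotation $r$, given by $r_i=(1,0)^T$, satisfies
$$A_i(0)r=0. \tag{2}$$

Fix $\rho>0$ and let $\Omega=\{\Re s\ge0\}\cup\{|s|\le\rho\}$. From now on, a *grid* is any family of real-rational rows that are bounded on $\Omega$ and satisfy (2). An *$\epsilon$-perturbation* adds to each row a real-rational row $\Delta_i$, acting on the same local vector, with
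$$\Delta_i(0)r=0,\qquad \sup_\Omega\|\Delta_i\|\le\epsilon .$$
Perturbations thus preserve rotational symmetry, but need not preserve identities such as losslessness or reciprocity.

**Definition 1.** A grid is *$\omega_l$-stable* if the only zero of $\det A$ in $\mathbb D(\omega_l)$ is a simple zero at the origin. It is *stable* if this holds on the whole closed right half-plane, including infinity.

### B. Decentralised Tests

**Definition 2.** Attach a label, from an arbitrary set, to each direction of each line. A *decentralised test* is a rule by which a bus accepts or rejects, using only its row and the labels on its lines. It must be sound: for some $\omega_l>0$, every labelled grid in which all buses accept is $\omega_l$-stable. The test certifies a grid *robustly* if, for some fixed labelling and some $\epsilon>0$, each bus accepts every $\epsilon$-perturbation of its row.

Labels may contain multipliers, nonlinear supply rates or a nominal model of the entire network, and may be designed centrally. The test may not take a global fact on trust, such as a bound on the number of buses.

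A *replica* of a grid is a connected finite cover with the lifted rows. A replica of a physical grid is another physical grid, with the same devices, lines and equilibrium voltages.

### C. Markov Representation

On each line, introduce two *waves* $a_{ij},a_{ji}\in\mathbb C^2$ by
$$\begin{bmatrix}a_{ij}\\a_{ji}\end{bmatrix}=T_{ij}(s)\begin{bmatrix}x_i\\x_j\end{bmatrix},\qquad T_{ij}(0)\begin{bmatrix}r_i\\r_j\end{bmatrix}=\mathbf 1, \tag{3}$$
where $T_{ij}$ is a real matrix polynomial and $T_{ij}(0)$ is invertible. Each of the four scalar *channels* has a weight $\pi_k>0$. All wave norms are weighted, so that $\|a\|_p^p=\sum_k\pi_k|a_k|^p$.

At bus $i$, let $a^{\rm out}=(a_{ij})_{j\sim i}$ and $a^{\rm in}=(a_{ji})_{j\sim i}$, with weight vectors $\pi_i^{\rm out}$ and $\pi_i^{\rm in}$. When the square map from the local vector to $(A_i(s)x,a^{\rm in})$ is invertible, (1) defines a *scattering matrix* by $a^{\rm out}=S_i(s)a^{\rm in}$. By (2), $S_i(0)\mathbf 1=\mathbf 1$.

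**Definition 3.** Waves and weights form a *Markov representation* if, for some $c>0$ and every bus, $S_i$ is defined near the origin and
$$S_i(0)\text{ is positive},\qquad S_i(0)^T\pi_i^{\rm out}=\pi_i^{\rm in}, \tag{4}$$
$$\|S_i(s)\|_2^2\le1-c\,h(s)\quad\text{for all small $s$ with }\Re s\ge0. \tag{5}$$

At steady state, the grid is then a Markov chain on the channels, with stationary measure $\pi$.

## IV. Stability Framework for the Markov Representation

The balance equation in (4) does not survive perturbation, and the margin in (5) vanishes at the origin. Definition 3 is therefore not itself a robust test. We obtain one by letting the exponent depend on frequency.

Fix $\kappa>0$, $\gamma<1$ and $\omega_l>0$ such that $p(s):=\kappa/h(s)\ge1$ on $\mathbb D(\omega_l)\setminus\{0\}$. Label each line with its transformation (3) and its weights. In the *$\ell^p$ test*, bus $i$ accepts if its transformations are invertible and $S_i$ is defined throughout $\mathbb D(\omega_l)$, and
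$$S_i(0)\text{ is positive},\qquad \|S_i(s)\|_{p(s)}^{p(s)}\le\gamma\quad\forall s\in\mathbb D(\omega_l)\setminus\{0\}. \tag{6}$$

**Theorem 1.** The $\ell^p$ test is sound. If a grid has a Markov representation, then the test certifies it robustly, with the same waves and weights, for suitable $\kappa,\gamma,\omega_l$. For any finite set of labelled buses satisfying (4) and (5), one choice of these constants and of $\epsilon$ serves every grid assembled from that set.

*Proof.* See Appendix A. ∎

## V. Necessity of the Markov Representation

### A. Regular Grids and Matched Waves

In this section and its proofs, matrices without an argument are evaluated at $s=0$. For a directed line $(i,j)$ of $\mathcal T$, the *branch* $\mathcal T_{ij}$ is the component containing $j$ after that line is removed.

**Definition 4.** A meshed grid is *regular* if the following hold.

- (R1) $A_{\mathcal T}$ and its principal restriction to each branch are boundedly invertible on $\ell^2$. For given $x_i$, the rows in $\mathcal T_{ij}$ then have a unique square-summable solution, whose value at $j$ we write as $M_{ij}x_i$.
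- (R2) $M_{ij}r_i\ne r_j$ for every directed line.

Regularity says that the unrolled grid is non-singular, that its branches have Thévenin equivalents, and that no branch follows a rigid rotation exactly. For example, (R1) holds if $A_{\mathcal T}+A_{\mathcal T}^T$ is uniformly positive definite. Radial spurs can be included in the model of the bus to which they are attached.

Define the *matched waves* $y_{ij}$ by
$$x_i=y_{ij}+M_{ji}y_{ji},\qquad x_j=M_{ij}y_{ij}+y_{ji}. \tag{7}$$
Let $\beta_{ij}$ be the matched waves of $r$. They are non-zero by (R2).

**Lemma 2.** For a regular meshed grid:

(i) The change of variables (7) and the matrices $E_j=A_{jj}+\sum_{k\sim j}A_{jk}M_{jk}$ are invertible, and
$$y_{jk}=\sum_{i\sim j,\ i\ne k}M_{ij}y_{ij}+E_j^{-1}A_jx. \tag{8}$$

(ii) The sum $m_n$ of $\|M_{e_n}\cdots M_{e_1}\|^2$ over the non-backtracking walks of length $n$ in the grid decays exponentially.

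(iii) Let $g^{j,d}\in\ell^2$ be the response on $\mathcal T$ to the source $E_jd$ in row $j$. Its waves leaving $j$ equal $d$, and all its waves directed towards $j$ vanish.

(iv) Let $f^{ij}$ be the solution of $A_{\mathcal T}f=0$ that differs by a square-summable vector from $r$ on $\mathcal T_{ji}$ and from $0$ on $\mathcal T_{ij}$. It has $y_{ij}=\beta_{ij}$, and its waves directed from $\mathcal T_{ij}$ towards $i$ vanish. Its local vectors at $i$ and $j$ are not multiples of $r$.

*Proof.* See Appendix B. ∎

Suppose that $\det A(s)$ has a simple zero at the origin. Let $\xi$ be the left null vector of $A$, normalised by $\xi^TA'(0)r=1$. Define the *flux* on a line, and the vectors $\alpha_{ij}$, by
$$\phi_{ij}(x)=\xi_i^TA_{ij}x_j-\xi_j^TA_{ji}x_i=\alpha_{ij}^Ty_{ij}-\alpha_{ji}^Ty_{ji}. \tag{9}$$
The flux plays the role that incremental active power has in a lossless grid. Since $\xi^TA=0$,
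$$\sum_{j\sim i}\phi_{ij}(x)=\xi_i^TA_ix. \tag{10}$$
Each $A_i$ is onto by Lemma 2, so the $\alpha_{ij}$ are not all zero.

A *twist* is a real family $\theta_{ij}=-\theta_{ji}$. When each $A_{ij}(s)$ with $i\ne j$ is multiplied by $e^{z\theta_{ij}}$, the simple zero moves along an analytic curve
$$s_\theta(z)=s_1z+s_2z^2+\cdots$$
with real coefficients.

### B. Exact Characterisation

**Theorem 2.** For a regular meshed grid, the following are equivalent.

(a) Some decentralised test certifies the grid robustly.

(b) For some $\epsilon,\omega_l>0$, every $\epsilon$-perturbation of every replica is $\omega_l$-stable.

(c) The zero of $\det A(s)$ at the origin is simple, every twist with $s_1=1$ has $s_2>0$, and there are sectors $K_{ij}$ such that
$$\beta_{ij}\in K_{ij},\qquad \alpha_{ij}^TK_{ij}\ge0,\qquad M_{ij}(K_{ij}\setminus\{0\})\subset\operatorname{int}K_{jk}\quad(k\ne i). \tag{11}$$

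(d) The grid has a Markov representation.

The condition on twists says that long travelling waves are damped. Condition (11) is a maximum principle for the coupled angles and voltages. We derive it from the synchronising coefficients between large areas.

A *junction* is built from $m$ copies of $\mathcal T$. At each of finitely many lines, two copies are cross-connected: the lines $i_aj_a$ and $i_bj_b$ are replaced by $i_aj_b$ and $i_bj_a$. Constant $\epsilon$-perturbations are then applied at finitely many buses. Write the resulting operator as $\tilde A=I_m\otimes A_{\mathcal T}+V$, where $V$ has finitely many non-zero entries. The new graph is again a disjoint union of copies of $\mathcal T$, so $\tilde A$ is invertible once $\epsilon$ is small, which we assume.

Let $r^{(b)}$ and $\xi^{(a)}$ be the lifts of $r$ and $\xi$, restricted to the vertices of copies $b$ and $a$. The *synchronising matrix* of the junction is
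$$\Lambda_{ab}=-\xi^{(a)T}Vf^{(b)},\qquad f^{(b)}=r^{(b)}-\tilde A^{-1}Vr^{(b)}. \tag{12}$$
Its row sums vanish because $Vr=0$.

**Lemma 3.** If a regular meshed grid satisfies (b), then every junction has $\Lambda_{ab}\ge0$ for $a\ne b$.

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Under (a), lift the labels to a replica. Every perturbed bus accepts, so soundness gives (b). Appendix D uses Lemma 3 to show that (b) implies (c). Appendix E shows that (c) implies (d). Theorem 1 shows that (d) implies (a). ∎

### C. Failure of Quadratic Multipliers

Line-wise quadratic multipliers [16] are Hermitian forms with $\Pi_{ij}(x_i,x_j)=-\Pi_{ji}(x_j,x_i)$. They exclude a pole at $s$ if, at every bus,
$$\mathcal Q_i(x):=\sum_{j\sim i}\Pi_{ij}(x_i,x_j)>0\quad\text{for all non-zero local vectors in }\ker A_i(s). \tag{13}$$
This is sound because $\sum_i\mathcal Q_i=0$.

**Theorem 3.** Consider a regular meshed grid and any $\epsilon>0$. For every sufficiently small $|s|$, no choice of the forms $\Pi_{ij}$ satisfies (13) simultaneously for all $\epsilon$-perturbations.

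*Proof.* See Appendix F. ∎

**Remark 1.** This is consistent with [5]–[7]. Those certificates use exact identities of the line model, which an $\epsilon$-perturbation need not preserve.

## VI. Combined Stability Criteria

**Proposition 1.** Suppose that (13) is feasible for the nominal rows at every $s\ne0$ in the closed right half-plane, including infinity. Read Definition 2 with "stable" in place of "$\omega_l$-stable". If the grid has a Markov representation, some decentralised test certifies it robustly. If the grid is regular and meshed, the converse also holds.

*Proof.* Use Theorem 1 on $\mathbb D(\omega_l)$. Condition (13) is equivalent to $\mathcal Q_i+\mu A_i(s)^*A_i(s)$ being positive definite for some $\mu$, so it is open in $s$ and in the row. The set $\{\Re s\ge0,\ |s|\ge\omega_l\}\cup\{\infty\}$ is compact. Finitely many choices of multipliers therefore cover it with a common tolerance, and we add these to the labels. The converse follows from Theorem 2. ∎

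No subsystem is required to be stable here, because (13) is imposed throughout the half-plane.

## VII. Case Studies

Both studies use droop control,
$$G_i(s)=\operatorname{diag}\Big(\frac{k_{\omega,i}}{s(\tau_{\omega,i}s+1)},\ \frac{k_{v,i}}{\tau_{v,i}s+1}\Big),$$
with arbitrary positive $k_{\omega,i},\tau_{\omega,i},\tau_{v,i}$. The nominal lines are lossless and quasi-static, with reactances $X_{ij}$. Rows are rescaled freely, since this does not change their kernels.

### A. A Plug-and-Play Specification

Let $\vartheta_{ij}=\delta_i^\star-\delta_j^\star$ and $b_{ij}=V_i^\star V_j^\star/X_{ij}$. For $k_{v,i}>0$, define
$$\zeta_i=\sum_{j\sim i}b_{ij}e^{\jmath\vartheta_{ij}},\qquad \chi_i=P_i^\star+\jmath\Big(Q_i^\star+\sum_{j\sim i}\frac{V_i^{\star2}}{X_{ij}}+\frac1{k_{v,i}}\Big).$$

**Corollary 1.** Fix $\psi\in(0,\pi/2)$ and $t=\tan\psi$. Take a finite catalogue of buses, each specified with its lines and equilibrium. Suppose that $|\vartheta_{ij}|+\psi<\pi/2$, $\Re(\zeta_i\pm t\chi_i)>0$, and
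$$\arg(\zeta_i-t\chi_i)+\psi<\vartheta_{ij}<\arg(\zeta_i+t\chi_i)-\psi\qquad(j\sim i). \tag{14}$$
Then one $\ell^p$ test, with one tolerance, robustly certifies every grid assembled from the catalogue. Each label depends only on its own line and on catalogue-wide constants.

*Proof.* Identify $(\delta,u)$ with $\delta+\jmath u$. At $s=0$, the block $-A_{ij}$ is multiplication by $b_{ij}e^{\jmath\vartheta_{ij}}$, and $A_{ii}$ maps $(\delta,u)$ to $\delta\zeta_i+u\chi_i$. By (14), $-A_{ii}^{-1}A_{ij}$ maps the non-zero points of the sector $|u|\le t\delta$ into its interior. Hence $S_i(0)$ is positive for the waves $a_{ij}=(\delta_i+u_i/t,\ \delta_i-u_i/t)$.

With the positive weights $\pi_{ij}=\frac12b_{ij}(\cos\vartheta_{ij}\pm t\sin\vartheta_{ij})$, the incremental line power is $\Delta P_{ij}=\pi_{ij}^Ta_{ij}-\pi_{ji}^Ta_{ji}$. Power balance gives (4).

Now use Step 2 of Appendix E. Here $g_i=2/k_{\omega,i}>0$. The first-order coefficient of $\sum_j\Delta P_{ij}$ is $-1/k_{\omega,i}$ on every local solution that tends to $r$. Choosing the line terms in (20) to be $-N\Delta P_{ij}$ therefore adds $N/k_{\omega,i}$ to $F_i$. One large $N$ gives (5) throughout the catalogue, and Theorem 1 applies. ∎

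For example, take unit voltages, two lines with $X=0.1$ and $\vartheta=\pm20^\circ$, and $k_v=0.05$. With $\psi=35^\circ$, the arguments in (14) are $\pm56.9^\circ$, so the condition holds. The tolerance covers sufficiently small heterogeneous line resistances, whatever the size of the grid.

### B. A Stable Grid with No Robust Test

Let buses $1,2,3$ have $k_v=0$ and equilibrium angles $\vartheta_k=60^\circ,-60^\circ,0$. Connect each of them to seven *hubs*, which have $k_v=1$ and angle $0$. All reactances and equilibrium voltage magnitudes equal one. After eliminating $u_1=u_2=u_3=0$, the matrix $A(0)$ is symmetric. Its quadratic form is the sum over hubs of
$$W=\sum_{k=1}^3\big[\cos\vartheta_k(\delta-\delta_k)^2-2\sin\vartheta_k\,u(\delta-\delta_k)\big]+5u^2 .$$
Minimising over the hub variables $(\delta,u)$ gives
$$-\tfrac1{40}(\delta_1-\delta_2)^2+\tfrac14(\delta_1-\delta_3)^2+\tfrac14(\delta_2-\delta_3)^2, \tag{15}$$
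with eigenvalues $0,\frac15,\frac34$. Thus $W\ge0$, with equality only for rotations.

*Every replica is stable.* Its matrix is $A(0)+sD+s^2J$, where $A(0)$ and $J$ are positive semidefinite and $D$ is positive definite. Hence $\Re(x^*A(s)x/s)>0$ for $x\ne0$, $s\ne0$ and $\Re s\ge0$. The zero at the origin is simple because $r^TDr>0$.

*The grid is regular.* The tree $\mathcal T$ has minimum degree three, so its Laplacian is uniformly positive on $\ell^2$. The same then holds for $\sum W$, which gives (R1). If $M_{ij}r_i=r_j$, the line would carry no incremental power, whereas a non-zero decaying solution on a branch has positive energy. This gives (R2).

*Condition (11) fails.* Let $c_k$ be the energy of the decaying solution on six of the seven branches at a bus of type $k$, with $\delta_k=1$. The form (15) dominates $\frac1{15}$ times that of a triangle with unit weights. For unit triangles, the solution decays by a factor of $12$ per triangle and has energy $11$. Therefore
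$$c_1=c_2\ge\tfrac{11}{15},\qquad c_3=\frac{12c_1}{1+4c_1}\ge\tfrac{132}{59}>2 .$$

By Cramer's rule, the transmission through a hub from bus $1$ to bus $2$ has the sign of $\frac1{16}-\frac1{40}(\frac12+c_3)$, which is negative. The transmission from $2$ to $3$ has the sign of $\frac15+c_2$, and that from $3$ to $1$ is $1/(1+4c_1)$. Both are positive.

Let $e$ be a line from bus $1$ to a hub. Then $\beta_e$ is a multiple of $(1,0)^T$, and a circuit $1\to2\to3\to1$ through distinct hubs maps it to a negative multiple of itself. This contradicts (11). By Theorem 2, no decentralised test certifies this grid robustly.

*Resistive loads suffice for instability.* The flux is proportional to line power, so $\alpha_e^T\beta_e\ne0$. Following the circuit once or twice, Appendix D gives an unperturbed junction with $\Lambda_{13}<0$. Appendix C then needs a perturbation only in Step 2. A resistive load at the hub serves there: it adds a multiple of $u$ to the power balance, and $f^e$ has $u\propto\delta_1-\delta_2\ne0$. Hence, for every sufficiently small conductance, some replica becomes unstable when that load is added at some hubs, with setpoints adjusted to preserve the equilibrium voltages.

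## VIII. Conclusion

For regular meshed grids without an angle reference, robust decentralised certification at low frequency is equivalent to the existence of a Markov representation. When one exists, an $\ell^p$ small-gain condition provides the test, although fixed line-wise quadratic multipliers cannot. When none exists, any robust certificate must use global information or a narrower class of model errors.

Necessity has not been proved for grids that are not regular and meshed. The bandwidth and tolerance in Theorem 1 do not depend on network size, but we have not estimated them for benchmark systems.

## Appendix

### A. Proof of Theorem 1

*Soundness.* Let $A(s)x=0$ with $s\in\mathbb D(\omega_l)\setminus\{0\}$. Each channel enters one bus and leaves another. Summing (6) over the buses gives $\|a\|_p^p\le\gamma\|a\|_p^p$, so $x=0$.

At $s=0$, each channel of a real solution is a strictly positive average of the inputs to the bus it leaves. A maximal value therefore propagates to every channel, and $\ker A(0)=\operatorname{span}r$.

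If the zero at the origin were multiple, some $x'$ would satisfy $A(\sigma)(r+\sigma x')=O(\sigma^2)$. For small $\sigma>0$, the waves of $r+\sigma x'$ are $\mathbf 1+O(\sigma)$ and obey $a^{\rm out}=S_i(\sigma)a^{\rm in}+O(\sigma^2)$. Summation gives $1\le\gamma(1+C\sigma^2)^{p(\sigma)}$. This fails as $\sigma\to0$, because $p(\sigma)\le\kappa/\sigma$.

*Robustness.* Fix a bus, and write $S=S_i$ and $H=S(0)$. By (4), both weight vectors can be scaled by one factor to sum to one. On a fixed disc, the perturbed matrix $\tilde S$ is analytic and within $C\epsilon$ of $S$. Moreover, $\tilde H=\tilde S(0)$ is positive and stochastic.

Write $S_{km}=H_{km}e^{\ell_{km}(s)}$ with $\ell_{km}(0)=0$, and similarly for $\tilde S$. The Taylor coefficients are real, so
$$\Re\ell=O(h),\quad \Im\ell=O(|s|),\quad \Re(\tilde\ell-\ell)=O(\epsilon h),\quad \Im(\tilde\ell-\ell)=O(\epsilon|s|). \tag{16}$$
Take $\kappa\le1$, so that $h\le1/p$ and $|s|\le p^{-1/2}$, and take $\omega_l$ small enough that $p$ is large. The constants below do not depend on $\kappa$, $\epsilon$ or $s$.

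Let $\|b\|_p=1$ and $a=\tilde Sb$. We may assume $\|a\|_p^p\ge\frac12$. Then $|b_m|\le1+C/p$ for all $m$. After a common phase rotation, some $a_k$ is real and at least $1-C/p$. This $a_k$ is a positive average of the numbers $e^{\tilde\ell_{km}}b_m$, whose moduli are at most $1+C/p$. Each of them therefore has real part at least $1-C/p$. It follows that
$$b_m=\exp(Y_m/p+\jmath\varphi_m),\qquad |Y_m|\le C,\quad|\varphi_m|\le Cp^{-1/2}.$$

For any probability weights, if $\Re z=O(1/p)$ and $\Im z=O(p^{-1/2})$, then
$$\log|\mathbb E e^z|=\mathbb E\,\Re z-\tfrac12\operatorname{Var}(\Im z)+O(p^{-3/2}).$$
Apply this to each row of $\tilde Sb$ and of $Se^{\jmath\varphi}$, and compare using (16):
$$p\log|a_k|=(HY)_k+Z_k+O(\epsilon+p^{-1/2}),\qquad Z_k:=p\log|(Se^{\jmath\varphi})_k| . \tag{17}$$

By (16), $Z_k\le C\kappa$. By (5) and Jensen's inequality, $\sum_k\pi_k^{\rm out}Z_k\le-c\kappa/2$. Replace $Z_k$ by $\max(Z_k,-C_1\kappa)$. For a large constant $C_1$, both inequalities persist, (17) remains an upper bound, and now $|Z_k|\le C\kappa$.

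Let $w=\max Y-\min Y$. Since $\sum_m\pi_m^{\rm in}e^{Y_m}=1$, we have $|Y_m|\le w$. Strong convexity of the exponential on bounded intervals, together with (4), gives $\sum_k\pi_k^{\rm out}e^{(HY)_k}\le1-c'w^2$ for some $c'>0$. Therefore
$$\sum_k\pi_k^{\rm out}e^{(HY)_k+Z_k}\le1-c'w^2-\tfrac{c\kappa}2+C\kappa w+C\kappa^2\le1-\tfrac{c\kappa}4$$
for all sufficiently small $\kappa$. By (17),
$$\|a\|_p^p\le(1-c\kappa/4)\exp\big(C(\epsilon+p^{-1/2})\big).$$
Choose $\kappa$ first, and then $\epsilon$ and $\omega_l$, so that this bound is at most some $\gamma\in(\frac12,1)$. All constants concern one labelled bus, so a common choice exists for any finite set of buses. ∎

### B. Proof of Lemma 2

By uniqueness, a square-summable solution on a branch satisfies $x_k=M_{jk}x_j$ on every outward line. Equivalently, its inward waves vanish.

A null vector of (7) would join two such solutions into a non-zero element of $\ker A_{\mathcal T}$. A null vector of $E_j$ would do the same with the branches at $j$. Both are excluded by (R1).

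Row $j$ of the solution on $\mathcal T_{ij}$ gives $E_jM_{ij}=-A_{ji}(I-M_{ji}M_{ij})$. By (7), $x_i=M_{ji}x_j+(I-M_{ji}M_{ij})y_{ij}$. Hence $A_jx=E_j(x_j-\sum_iM_{ij}y_{ij})$, which is (8).

Square summability gives $\sum_n m_n<\infty$. Since $m_{n+k}\le m_nm_k$, part (ii) follows.

For (iii), take $x_j=d$ and continue by the decaying solution on every branch.

For (iv), let $r'$ equal $r$ on $\mathcal T_{ji}$ and zero elsewhere. The vector $A_{\mathcal T}r'$ has finite support, and $f^{ij}=r'-A_{\mathcal T}^{-1}(A_{\mathcal T}r')$. Apply the first observation to $f^{ij}$ on $\mathcal T_{ij}$, and to $f^{ij}-r$ on $\mathcal T_{ji}$. At each of $i$ and $j$, some incoming wave then vanishes, while another equals that of $r$. Since every $\beta$ is non-zero, neither local vector is a multiple of $r$. ∎

### C. Proof of Lemma 3

*Step 1: no non-negative combination of synchronising matrices has an eigenvalue with positive real part.* Pad the junctions with unused copies so that all have $m$ copies. By scaling and continuity, it suffices to treat a finite sum $\Lambda$.

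Take $m$ copies of the cover in Lemma 1, which we call areas. Install each junction in its own tree-like ball, choosing disjoint balls whose radii tend to infinity. The result is a union of perturbed replicas, with matrix $I_m\otimes A_n(s)+V(s)$. The number of non-zero entries of $V(s)$ does not depend on $n$.

Put $s=z/n$. On vectors constant on fibres, $A_n(s)$ acts as $A(s)$, and $A(s)^{-1}=r\xi^T/s+O(1)$. This subspace contributes $r_i\xi_j^T/z+o(1)$ to block $(i,j)$ of $A_n(z/n)^{-1}$.

On the complementary subspace, the inverse is $A_n(0)^{-1}+O(1/n)$. By Lemma 1, both this inverse and $A_{\mathcal T}^{-1}$ are uniformly approximated by the same expressions $q(A^TA)A^T$, with $q$ a polynomial. The entries of such an expression depend on a bounded neighbourhood, and projection onto the subspace changes them by $O(1/n)$. This contribution therefore tends to $A_{\mathcal T}^{-1}$ within each junction, and to zero between junctions.

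Let $\mathcal G$ be the direct sum of these tree inverses, and let $V=V(0)$. Then $I+V\mathcal G=\tilde A\mathcal G$ has inverse $I-V\tilde A^{-1}$. The matrix determinant lemma and (12) give
$$\frac{\det(I_m\otimes A_n(z/n)+V(z/n))}{\det(I_m\otimes A_n(z/n))}\longrightarrow\det(I+V\mathcal G)\,\det(I_m-\Lambda/z),$$
locally uniformly for $z\ne0$. By Hurwitz's theorem, an eigenvalue $z_0$ with $\Re z_0>0$ gives poles $(z_0+o(1))/n$. This contradicts (b).

*Step 2: an asymmetric junction.* A junction on two copies has
$$\Lambda=\begin{bmatrix}-k&k\\k'&-k'\end{bmatrix}.$$
Joining one area to $N$ others by such junctions gives the eigenvalue $-(Nk+k')$. Step 1 therefore gives $k\ge0$, and similarly $k'\ge0$.

Choose a line $(i,j)$ with $\xi_j\ne0$. Cross-connect the two copies there, and perturb bus $j$ of the first copy by $\Delta$. The lift of $\xi$ annihilates the cross-connection part of $V$, so
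$$k-k'=\Lambda_{12}+\Lambda_{22}=-\xi_j^T\Delta f^{ij}+O(\|\Delta\|^2).$$
By Lemma 2(iv), an arbitrarily small admissible $\Delta$ makes this non-zero. After relabelling, $k>k'\ge0$.

*Step 3: amplification.* Link areas $0,\dots,L$ in a chain of these junctions, with the rate $k$ directed towards area $0$. The resulting matrix is a Markov generator. Its unique stationary distribution is $w_l\propto(k'/k)^l$, and $w_0\ge1-k'/k$. Let $\Lambda^0$ describe two disjoint such chains. Its zero eigenvalue is semisimple, with multiplicity two.

Suppose that some junction has $\Lambda_{ab}<0$. Assign its copy $a$ to area $0$ of the first chain, and its copy $b$ to area $L$ of the second. Assign its remaining copies to the last areas of the first chain.

As $t\downarrow0$, the two small eigenvalues of $\Lambda^0+t\Lambda$ are, up to $o(t)$, $t$ times those of the $2\times2$ matrix obtained by averaging rows with $w$ and summing columns over each chain. This matrix has zero row sums. As $L\to\infty$, its off-diagonal entries are $w_0\Lambda_{ab}+o(1)$ and $o(1)$. For large $L$ it therefore has a positive eigenvalue, contradicting Step 1. ∎

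### D. Proof that (b) Implies (c)

The zero is simple because the grid is its own replica. We use the following observation. If a real local vector $v$ has a non-zero component $v_\perp$ orthogonal to $r$, then
$$\Delta=-(A_iv)v_\perp^T/|v_\perp|^2 \tag{18}$$
satisfies $\Delta r=0$, $(A_i+\Delta)v=0$ and $\|\Delta\|=|A_iv|/|v_\perp|$.

*Step 1: perturbed products.* Let $e_l=(i_l,i_{l+1})$, $0\le l\le L$, be a non-backtracking walk in $\mathcal T$, with $L\ge1$. For real matrices $B_l$ with $\|B_l\|\le\eta$, put
$$y_0=\beta_{e_0},\qquad y_l=(M_{e_{l-1}}+B_l)y_{l-1}.$$
We claim that $\alpha_{e_L}^Ty_L\ge0$, for some $\eta>0$ independent of the walk.

By Lemma 2(ii), for small $\eta$ we have $|y_n|\le C|y_l|$ whenever $n\ge l$. Let
$$f=f^{e_0}+\sum_{l=1}^Lg^{i_l,\,B_ly_{l-1}}.$$
By Lemma 2, the wave of $f$ on $e_l$ is $y_l$, and its reverse wave on $e_L$ is zero. Its reverse wave on $e_l$, for $l\ge1$, comes only from later sources. By exponential decay, it has size at most $C\eta|y_{l-1}|$.

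Bus $i_l$ thus has one incoming wave $y_{l-1}$ and another of size at most $C\eta|y_{l-1}|$. The corresponding waves of $r$ are both non-zero. For small $\eta$, the local vector consequently satisfies $|v_\perp|\ge|y_{l-1}|/C$. Since $|A_{i_l}f|\le C\eta|y_{l-1}|$, (18) gives perturbations of size at most $C\eta\le\epsilon$ for which $f$ is an exact solution. No perturbation is needed where $y_{l-1}=0$.

Take three copies of $\mathcal T$. Cross-connect copies $2$ and $3$ at $e_0$, and copies $1$ and $2$ at $e_L$. Apply the perturbations in copy $2$. Only one component meets both copies $1$ and $3$, and on it $f^{(3)}=f$. Since $\xi^{(1)T}V=\xi^{(1)T}\tilde A$, equations (9) and (12) give
$$\Lambda_{13}=\phi_{e_L}(f)=\alpha_{e_L}^Ty_L .$$
Lemma 3 proves the claim.

*Step 2: sectors.* Let $K_e$ be the closed convex cone generated by all such $y_L$ with $e_L$ a lift of $e$. Then $\alpha_e^TK_e\ge0$, and $\beta_e\in K_e$ by (8). If $e'$ follows $e$ and $y\in K_e$, then $K_{e'}$ contains the ball of radius $\eta|y|$ about $M_ey$. This gives the strict inclusion in (11), and shows that every cone has an interior.

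If some $K_e$ contained a line, each following cone would be $\mathbb R^2$. As the graph is meshed, all the cones would be $\mathbb R^2$, forcing $\alpha=0$. Hence every $K_e$ is a sector.

*Step 3: twists.* If the off-diagonal blocks are multiplied by roots of unity, conjugate in the two directions, the result is a Fourier block of a cyclic cover. By (b), density and continuity, $\Re s_\theta(\jmath t)\le0$ for small real $t$. Thus $s_2\ge0$.

Now suppose that $s_1=1$. At a bus with $\xi_k\ne0$, add $\eta\,\xi_kr_k^Ts^2/(s+2\rho)^2$ to $A_{kk}(s)$. This is admissible for small $\eta>0$. It leaves $s_1$ unchanged. Multiplying the second-order null-vector equation by $\xi^T$ shows that it lowers $s_2$ by $\eta|\xi_k|^2/(4\rho^2)$. The new value is still non-negative, so the original value is positive. ∎

### E. Proof that (c) Implies (d)

*Step 1: positivity.* Use the two generators of each sector as a basis for its wave. By (8) and (11), all transmission blocks are positive, and so are the $\beta_{ij}$. The reflection blocks are zero.

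To make them positive too, set $a_{ij}=y_{ij}+tR_{ij}y_{ji}$. Substitution in (8) shows that the block from $a_{kj}$ to $a_{jk}$ is $t(R-\Gamma R)_{jk}+O(t^2)$, where
$$(\Gamma R)_{jk}=\sum_{i\sim j,\ i\ne k}M_{ij}R_{ij}M_{kj}.$$
Each term of $\Gamma^nR$ contains one product of $n$ matrices $M$ along a non-backtracking walk, and one along its reverse. The Cauchy–Schwarz inequality gives $\|\Gamma^n\|\le Cm_n$, so $I-\Gamma$ is invertible.

Choose $R$ so that every block of $R-\Gamma R$ is positive in these bases. For small $t>0$, all $S_i(0)$ are then positive, as are the waves of $r$. Rescale the channels to obtain (3).

Define $\pi$ by $\phi_{ij}=\pi_{ij}^Ta_{ij}-\pi_{ji}^Ta_{ji}$. Equation (10) gives the balance in (4). Thus $\pi$ is a left fixed vector of an irreducible stochastic matrix. At $t=0$ it is non-negative and non-zero by (11), so it has a positive entry for small $t$. By the Perron–Frobenius theorem, all its entries are positive.

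*Step 2: local expansion.* Let $d_i(s,b)=\|b\|_2^2-\|S_i(s)b\|_2^2$. By (4), at $s=0$ this is a weighted sum of the variances of $b$ under the rows of $S_i(0)$. It is therefore positive semidefinite, with kernel $\operatorname{span}\mathbf 1$. At $s=\sigma+\jmath\omega$, its matrix is
$$D_0+\jmath\omega D_1+\sigma D_2+\omega^2D_3+O(\sigma^2+|\sigma\omega|+|\omega|^3),$$
where the $D_k$ are real and $D_1$ is antisymmetric. For real $v$, put
$$g_i=\mathbf 1^TD_2\mathbf 1,\qquad F_i(v)=v^TD_0v-2\,\mathbf 1^TD_1v+\mathbf 1^TD_3\mathbf 1 .$$
The function $F_i$ is invariant along $\mathbf 1$ and strictly convex modulo $\mathbf 1$. When $\sigma=O(\omega^2)$,
$$d_i\big(s,\mathbf 1+\jmath\omega v+O(\omega^2)\big)=\sigma g_i+\omega^2F_i(v)+O(|\omega|^3). \tag{19}$$
For $\sigma\ge0$, the Schur complement of $d_i$ on the direction $\mathbf 1$ is $\sigma g_i+\omega^2\min F_i+o(h)$. So (5) holds if $g_i>0$ and $\min F_i>0$ at every bus.

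Two changes of wave variables adjust these quantities without affecting (4).

- Multiplying one channel by $1+\nu s$ adds arbitrary opposite amounts to $g_i$ at the two ends of its line.
- Let $a_e$ be the four channels on line $e$. Replace one of them, $a_k$, by $a_k+s\lambda^Ta_e+\mu s^2a_k$, where $\lambda^T\mathbf 1=0$. This leaves every $g_i$ unchanged.

For the input $\mathbf 1+sv$ at bus $i$, write $a_e=\mathbf 1+sv_e^i+O(s^2)$, where $v_e^i$ is affine in $v$. On the imaginary axis, the second change alters $|a_k|^2$ by $-2\omega^2(\lambda^Tv_e^i+\mu)+O(|\omega|^3)$. Keeping the old inputs as variables, it therefore adds arbitrary terms
$$\pm(\lambda_e^Tv_e^i+\mu_e),\qquad\lambda_e^T\mathbf 1=0, \tag{20}$$
to $F_i$, with opposite signs at the two ends of $e$.

*Step 3: first order.* Apply (10) to the local solution with input $\mathbf 1$. This gives $g_i=2\xi_i^TA_i'(0)r$, so $\sum_ig_i=2$. The graph is connected, so changes of the first kind make all the $g_i$ equal and positive. Fix these coordinates.

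*Step 4: second order.* Consider minimising $\sum_iF_i(v_i)$ subject to $v_e^i-v_e^j\in\operatorname{span}\mathbf 1$ on every line $e=\{i,j\}$.

A feasible point defines a twist by $v_e^i-v_e^j=\theta_{ij}\mathbf 1$. Let $r+sx^{(i)}+O(s^2)$ be the local solution at bus $i$, and put $\hat x_i=x_i^{(i)}$. By (3), $x_j^{(i)}=\hat x_j+\theta_{ij}r_j$. Hence $r+z\hat x$ solves the twisted equations at $s=z$, up to $O(z^2)$. Since the zero is simple, $s_1=1$, and the exact null vector can be normalised as $r+z\hat x+O(z^2)$.

Take $z=\jmath t$. The waves seen from the two ends of a line differ by a unimodular factor, so $\sum_id_i=0$. Since $s_\theta(\jmath t)=\jmath t-s_2t^2+O(t^3)$, equation (19) gives
$$\sum_iF_i(v_i)=2s_2>0 .$$

If the problem is feasible, its minimum is therefore positive. Its Lagrange multipliers give terms (20) for which $\sum_i\min F_i>0$. If it is infeasible, some linear combination of its affine constraints is a positive constant, and a large multiple gives the same conclusion. Finally, choose the $\mu_e$ to make all the minima equal. Step 2 now gives (5). ∎

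### F. Proof of Theorem 3

Suppose that suitable forms exist at points $s_n\to0$. Normalise them so that their largest norm is one, and pass to a limit $\Pi\ne0$. Reduce $\epsilon$ so that all perturbed rows have rank two near the origin. Then $\mathcal Q_i\ge0$ on $\ker(A_i+\Delta)$ for every constant $\epsilon$-perturbation $\Delta$. We identify each form with its matrix.

First suppose that a real $v\in\ker(A_i+\Delta)$ has $\mathcal Q_i(v)=0$, where $\|\Delta\|<\epsilon$. We show that $\mathcal Q_iv=0$. By semidefiniteness, $\mathcal Q_iv$ is orthogonal to this kernel. The kernel has dimension at least four, so it contains a real unit vector $v'$ orthogonal to both $v$ and $r$. For small $d\in\mathbb R^2$, the perturbation $\Delta+dv'^T$ is admissible. The new kernel contains $v$ and $v'-(A_i+\Delta)^+d$, where $+$ denotes the pseudoinverse. Hence $\mathcal Q_iv$ is also orthogonal to the orthogonal complement of the original kernel, and so it vanishes.

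If $\mathcal Q_ix=0$ and $\mathcal Q_jx=0$ at adjacent buses, then $\Pi_{ij}$ annihilates $(x_i,x_j)$. This follows by reading the $j$-component of the first equation and the $i$-component of the second.

On the finite grid, the numbers $\mathcal Q_i(r)$ are non-negative and sum to zero. Thus every $\Pi_{ij}$ annihilates $(r_i,r_j)$.

Now fix a line of $\mathcal T$, and let $f=f^{ij}+g^{i,d}+g^{j,d'}$ with $d,d'$ real and small. By Lemma 2(iv) and (18), $f$ solves rows perturbed by less than $\epsilon$. Hence $\mathcal Q_k(f)\ge0$ for every $k$. On each side of the line, $f$ differs from a rotation by a square-summable vector. The line terms in $\sum_k\mathcal Q_k(f)$ are therefore absolutely summable, and they cancel. So every $\mathcal Q_k(f)$ vanishes, and $\Pi_{ij}$ annihilates $(f_i,f_j)$.

By Lemma 2, these vectors fill an open subset of $\mathbb R^4$ as $d$ and $d'$ vary. Thus $\Pi_{ij}=0$ on every line, a contradiction. ∎
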